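# A Sharp Sample Size Threshold for Karcher Means of Restricted PSD Matrices of Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-Cholesky Karcher mean of rank-$K$ positive semi-definite matrices is known to be accurate when $K$ is fixed and the noise is small. We determine how far this extends as $K$ grows. For inputs with matrix standard deviation $\sigma$, the worst-case relative error is asymptotically $\sin^2(\sigma\log K/\pi)$ until $\sigma\log K$ reaches $\pi^2/2$. Beyond that point the mean can be exponentially close to losing rank, and we find the exponent up to a constant factor. We then study the distributed PCA algorithm LRC-dPCA on i.i.d. data with squared norm at most $b\asymp K$ and a rank-$K$ projector as covariance. Its critical local sample size is $(16/\pi^4)\,b\log^2K$. Above this size it is consistent. Below it, the output can contain a direction asymptotically orthogonal to the principal subspace, even though every machine has found that subspace exactly.

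## 1 Introduction

Many distributed estimators are averages of low-rank positive semi-definite (PSD) matrices. Neuman et al. (2021) introduced a geometry on restricted PSD matrices whose Karcher mean is especially cheap: one averages the Cholesky factors, using geometric means on the diagonal. Their distributed principal component analysis (PCA) algorithm, LRC-dPCA, aggregates local estimates in this way.

Chen, Li and Sun (2023) gave the first statistical analysis of this mean. They showed that, for small enough noise, its error is linear in the averaged noise up to a quadratic remainder. They deduced that LRC-dPCA is as accurate as pooled PCA once each machine has enough samples. The rank $K$ is absorbed into their constants and into the smallness condition. One might hope to remove this dependence, since an arithmetic mean of matrices close to a signal is close to that signal in every dimension.

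We show that the dependence cannot be removed, and we compute it. First, we bound the error of the Karcher mean in terms of a matrix variance of the inputs. Second, we construct two matrices that attain the bound and, past a critical noise level, have an exponentially ill-conditioned mean. Third, we show that sampling noise alone can produce this collapse, and we locate the resulting sample size threshold for LRC-dPCA together with its constant.

Section 2 recalls the geometry. Section 3 contains the deterministic results and Section 4 the statistical ones. Section 5 evaluates an example and Section 6 lists open questions. All proofs are in the Appendix.

### 1.1 Related work

**Cholesky factors and their means.** The full-rank log-Cholesky mean is due to Lin (2019), who showed that its determinant lies between those of the inputs. Our example shows that nothing similar holds for the smallest eigenvalue. Triangular truncation has norm of order $\log K$ (Kwapień and Pełczyński, 1970), with leading constant $1/\pi$ (Angelos et al., 1992). This logarithm appears in perturbation bounds for a single Cholesky factor (Drmač et al., 1994; Edelman and Mascarenhas, 1995). A single factor of a well-conditioned matrix is always well conditioned, however, and to our knowledge the collapse under averaging has not been observed before.

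We borrow three classical devices. These are conjugation by diagonal unitaries, which turns truncation into Fourier analysis (see Bhatia, 2000), the Schwarz lemma for harmonic functions with its extremal function $\arctan$, and geometric test vectors for triangular Toeplitz matrices (Reichel and Trefethen, 1992).

**Distributed PCA.** One-round methods average sign-corrected eigenvectors (Garber et al., 2017), projectors (Fan et al., 2019), low-rank approximations (Bhaskara and Wijewardena, 2019) or aligned bases (Charisopoulos et al., 2021). Garber et al. and Fan et al. prove lower bounds for their methods, caused by local estimates that are biased or uninformative. In our lower bound the local subspaces are exact, and aggregation creates the whole error.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_{\min}$ for the smallest singular value, and $\operatorname{chol}$ for the lower triangular Cholesky factor. For a family $X=(X^m)_{m\le M}$, put $\operatorname{av}X=M^{-1}\sum_mX^m$. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $K\ge2$.

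## 2 The Manifold of Restricted PSD Matrices

Let $S^*(p,K)$ be the set of $p\times p$ PSD matrices of rank $K$ whose leading $K\times K$ block is invertible. Each $A\in S^*(p,K)$ factors uniquely as $NN^\top$ with $N=\binom RB$, where $R$ is $K\times K$ and lower triangular with positive diagonal. We call $N$ the reduced Cholesky factor.

Let $A^1,\dots,A^M$ have factors $N^m=\binom{R^m}{B^m}$. Their Karcher mean in the geometry of Neuman et al. (2021) is $\tilde A=\tilde N\tilde N^\top$, where
$$
\tilde N=\begin{pmatrix}\tilde R\\ \operatorname{av}B^m\end{pmatrix},\qquad \tilde R=\operatorname{av}R^m-G. \tag{1}
$$
Here $G$ is diagonal, and $G_{jj}\ge0$ is the arithmetic mean minus the geometric mean of $R^1_{jj},\dots,R^M_{jj}$.

## 3 Sharp Analysis of the Karcher Mean

### 3.1 A deterministic bound

Fix a signal $A\in S^*(p,K)$ with factor $\binom RB$. Put $L^m=R^{-1}R^m$ and $\Gamma^m=L^mL^{m\top}$. The *dispersion* of the inputs is
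$$
\big\|\operatorname{av}(\Gamma+\Gamma^{-1}-2I)\big\|^{1/2}.
$$
Since $\Gamma+\Gamma^{-1}-2I=(\Gamma-I)\Gamma^{-1}(\Gamma-I)$, this is a relative matrix standard deviation. We measure the mean through $T=R^{-1}\tilde R$. The relative error of its leading block is $\|TT^\top-I\|$.

**Theorem 3.1 (Stability).** *Let the dispersion be at most $\sigma$, where $0<\sigma\le1/6$ and $\sigma\|R\|\|R^{-1}\|\le1$. Put $\theta=\sigma\log K/\pi$. Then $\|G\|\le\|R\|\sigma^2/4$ and $\|T\|\le1+\sigma$. Moreover, with $C$ absolute,*

*(i) $s_{\min}(T)\ge\cos\theta-3\sigma$ if $\theta\le\pi/2$;*

*(ii) $s_{\min}(T)\ge\sigma\exp\big(-CKe^{-\pi^2/(2\sigma)}\big)$ for every $\theta$.*

Only an average of squared errors enters the hypothesis. This matters in Section 4, where the largest individual error can exceed the dispersion by a factor of order $\sqrt{\log K}$.

### 3.2 A matching example

Let $Z$ be the $k\times k$ matrix with ones just below the diagonal and zeros elsewhere. For $\epsilon>0$, define
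$$
\psi(z)=\frac{2\epsilon}{\pi}\arctan z,\qquad L_\pm=e^{\pm\psi(Z)},\qquad T_{k,\epsilon}=\frac{L_++L_-}{2}=\cosh\psi(Z),
$$
and put $h=\log\coth\frac{\pi^2}{4\epsilon}$. Note that $h\ge2e^{-\pi^2/(2\epsilon)}$.

**Lemma 3.2.** *(a) The matrices $L_\pm$ are real and unit lower triangular, and $L_\pm L_\pm^\top$ have spectra in $[e^{-\epsilon},e^\epsilon]$.*

*(b) $s_{\min}(T_{k,\epsilon})\le2\cosh(\epsilon/2)\,e^{-hk}$.*

*(c) If $\epsilon\le1/2$ and $\epsilon\log k\le\pi^2/2$, then $s_{\min}(T_{k,\epsilon})\le\cos(\epsilon\log k/\pi)+C\epsilon\log(1/\epsilon)$.*

**Theorem 3.3 (Sharpness).** *For $p\ge K$ and $0<\sigma\le1/6$, there are two matrices in $S^*(p,K)$, with dispersion at most $\sigma$ about a signal with $R=I$, such that*

*(i) $s_{\min}(T)\le\cos\theta+C\sigma\log(1/\sigma)$ if $\theta\le\pi/2$;*

*(ii) $s_{\min}(T)\le3\exp\big(-cKe^{-\pi^2/(2\sigma)}\big)$ for every $\theta$.*

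Let $K\to\infty$ with $\theta$ fixed. If $\theta\le\pi/2$, the two theorems show that the worst-case relative error tends to $\sin^2\theta$. In particular, a quadratic remainder in spectral norm must carry a factor $\log^2K$. If $\theta>\pi/2$, the worst-case value of $\log(1/s_{\min}(T))$ has exact order $K^{1-\pi/(2\theta)}$.

Random data reproduce $T_{k,\epsilon}$ only approximately, so we need the collapse to survive triangular perturbations. Split a set of coordinates into $k$ consecutive groups. Call the first coordinate of each group its *head* and the others its *tails*. Write $X\oplus Y$ for the matrix acting as $X$ on heads and as $Y$ on tails.

**Lemma 3.4 (Robust collapse).** *Let $\epsilon,\delta\in(0,1/2]$, and let $X$ be invertible and lower triangular. If*
$$
\|X-T_{k,\epsilon}\oplus I\|+e^{-\delta hk}\le\epsilon\delta/100,
$$
*then $\|X^{-1}\|\ge e^{1/(4\delta)}$.*

## 4 Applications to Distributed PCA

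### 4.1 Distributed PCA and LRC-dPCA

Each of $M$ machines holds $n$ samples. All samples are i.i.d. copies of a centered vector $x\in\mathbb R^p$ with covariance $\Sigma$. As in Garber et al. (2017), we assume $\|x\|^2\le b$ almost surely. Let $V,\Lambda$ contain the top $K$ eigenvectors and eigenvalues of $\Sigma$, and let $\Delta_K$ be the gap below them. The signal is $A=V\Lambda^2V^\top$, with factor $N=\binom RB$.

Machine $m$ computes the top $K$ eigenpairs $\hat V^m,\hat\Lambda^m$ of $\hat\Sigma^m=n^{-1}\sum_ix_i^mx_i^{m\top}$. LRC-dPCA, in the form analyzed by Chen et al. (2023), takes the Karcher mean $\tilde A$ of the matrices $A^m=\hat V^m(\hat\Lambda^m)^2\hat V^{m\top}$. It returns the top $K$ eigenvectors $\tilde V$ of $\tilde A$.

### 4.2 Theoretical analysis

When $\|\Sigma\|$ and $\Delta_K^{-1}$ are bounded, $n\gg b\log(pM)$ makes all local estimates accurate, and hence also their arithmetic averages. For LRC-dPCA we need one more term.

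**Theorem 4.1 (General covariance).** *Suppose $\|\Sigma\|,\Delta_K^{-1},\|R^{-1}\|\le C_0$. There is $C=C(C_0)$ such that, if $M\ge\log^2(pM)$ and $n\ge Cb\,(\log^2K+\log(pM))$, then with probability at least $1-1/p$,*
$$
\|\tilde V\tilde V^\top-VV^\top\|\le C\sqrt{b/n}.
$$

The term $b\log^2K$ is necessary even for exactly low-rank data with a flat spectrum. Fix $\beta>1$ and $a\ge1$, and let $K\to\infty$ with
$$
b=\beta K,\qquad p\ge2K,\qquad K^{1/a}\le M\le K^a .
$$
Let $\mathcal P_K$ be the class of centered laws with $\|x\|^2\le b$, $\Sigma=VV^\top$ and $\|R^{-1}\|\le2$. Put $\tau_*=16/\pi^4$.

**Theorem 4.2 (Above the threshold).** *Fix $\tau>\tau_*$ and let $n\ge\tau b\log^2K$. Uniformly over $\mathcal P_K$, with probability tending to one,*
$$
\lambda_K(\tilde A)\ge\cos^2\frac{2}{\pi\sqrt\tau}-o(1),\qquad \|\tilde V\tilde V^\top-VV^\top\|\le C_\tau\frac bn .
$$

**Theorem 4.3 (Lower bound).** *(i) Fix $\tau<\tau_*$ and let $100b\le n\le\tau b\log^2K$. There are laws in $\mathcal P_K$ under which, with probability tending to one, every machine satisfies*
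$$
\operatorname{span}(\hat V^m)=\operatorname{span}(V),\qquad\|\hat\Sigma^m-\Sigma\|\le3\sqrt{b/n},
$$
*and yet $\operatorname{span}(\tilde V)$ contains a unit vector $v$ with $\|V^\top v\|\le2/K$.*

*(ii) Fix $\tau>\tau_*$ and $\xi>0$, and let $n=\lceil\tau b\log^2K\rceil$. There are laws in $\mathcal P_K$ under which $\lambda_K(\tilde A)\le\cos^2\frac2{\pi\sqrt\tau}+\xi$ with probability tending to one.*

Thus the worst-case subspace error drops from $1-o(1)$ to $O(\log^{-2}K)$ as $n$ crosses $\tau_*b\log^2K$. On the data in part (i), pooled PCA, projector averaging and each single machine have error zero.

**Remark 4.4.** These laws have a sub-Gaussian constant that grows with $K$. The theorem therefore does not contradict the fixed-rank results of Chen et al. (2023). It shows that no bound on the local errors $\|\hat\Sigma^m-\Sigma\|$ that is independent of $K$ can guarantee successful aggregation.

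### 4.3 Manifold selection

Chen et al. (2023) choose the pivot rows so as to keep $\|R^{-1}\|$ small. In our example,
$$
V=\begin{pmatrix}\cos\phi\,I_K\\ \sin\phi\,I_K\end{pmatrix},\qquad\phi=1/K, \tag{2}
$$
padded with zero rows if $p>2K$. Hence $\|R^{-1}\|\to1$, the best possible value. Applied to $(V,I)$, their procedure `find_index` returns $[1,\dots,K]$: at step $j$ only rows $j$ and $K+j$ have positive score, and row $j$ wins. So this criterion does not detect the failure. Relabeling coordinates defeats any other index set fixed in advance.

## 5 A Numerical Example

The deterministic collapse is visible at moderate size. Take $k=100$ and $\epsilon=\log10$ in Lemma 3.2, so that $e^{-h}<0.791$. The two matrices $L_\pm L_\pm^\top$ have determinant one and spectra in $[0.1,10]$. Their log-Cholesky mean also has determinant one, but by part (b) its smallest eigenvalue is at most
$$
(3.48\cdot0.791^{100})^2<10^{-19}.
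$$
The statistical threshold, by contrast, is asymptotic. The range of $n$ in Theorem 4.3(i) is nonempty only for very large $K$.

## 6 Concluding Remarks

The log-Cholesky Karcher mean tolerates dispersion up to $\pi^2/(2\log K)$ and no more. For bounded data with projector covariance, this gives the local sample size threshold $(16/\pi^4)b\log^2K$ for LRC-dPCA.

Two questions remain. Our lower bound does not cover pivot orders chosen from the data, and reordering is known to reduce triangular truncations (Oswald and Zhou, 2017). We also do not know the threshold when the sub-Gaussian constant stays bounded as $K$ grows.

# APPENDIX

For a family $X=(X^m)$, we use the norm
$$
\|X\|_{\rm row}=\|\operatorname{av}XX^*\|^{1/2}=\sup_{\|u\|=1}\big(\operatorname{av}\|X^*u\|^2\big)^{1/2}.
$$
It dominates $\|\operatorname{av}X\|$. If $P$ does not depend on $m$, then $\|PXY\|_{\rm row}\le\|P\|\,\|X\|_{\rm row}\max_m\|Y^m\|$.

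## A Proof of Theorem 3.1

We drop the superscript $m$ and write $L[r]=(r^{i-j}L_{ij})$, as in Lemma H.1. The idea is to follow a curve from $L[0]$ to $L[1]=L$ and bound the angle through which it turns.

*Step 1: the speed of the curve.* Let $S=L-L^{-\top}$. Then $SS^\top=\Gamma+\Gamma^{-1}-2I$, so $\|S\|_{\rm row}\le\sigma$. Let $S_j$ keep the entries of $S$ whose row index minus column index is $j$. The trigonometric polynomial $S(t)=\sum_{|j|<K}e^{\mathrm ijt}S_j$ is a conjugate of $S$ by a diagonal unitary independent of $m$. Hence $\|S(t)\|_{\rm row}\le\sigma$ for all $t$.

For $0\le r\le1$, put $H_\pm(r)=L[r]\pm L[r]^{-\top}$. Then
$$
H_-(r)=\sum_jr^{|j|}S_j,\qquad H_+(r)=H_+(0)+\sum_{j\ge1}r^j(S_j-S_{-j}).
$$
The first expression is a Poisson average of $S(t)$, so $\|H_-(r)\|_{\rm row}\le\sigma$. For $r<1$, the second gives
$$
H_+'(r)=-\frac{\mathrm i}\pi\int_{-\pi}^\pi S(t)k_r(t)\,dt,\qquad k_r(t)=\sum_{j\ge1}jr^{j-1}\sin jt=\frac{(1-r^2)\sin t}{|1-re^{\mathrm it}|^4}.
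$$
Since $k_r$ has the sign of $\sin t$, termwise integration gives $\int_{-\pi}^\pi|k_r|=4/(1-r^2)$.

Also, $rH_+'(r)$ is a Poisson average of $-\mathrm iS'(t)$. Bernstein's inequality for trigonometric polynomials, which holds in any normed space by duality, gives $\|S'(t)\|_{\rm row}\le(K-1)\sigma$. Therefore
$$
\|H_+'(r)\|_{\rm row}\le\min\Big\{\frac{4\sigma}{\pi(1-r^2)},\ \frac{(K-1)\sigma}r\Big\}. \tag{3}
$$

*Step 2: the angle.* Fix a real unit vector $u$. Regard $y(r)=H_+(r)^\top u$ as a point of the Euclidean space of families of vectors, with inner product $\operatorname{av}\langle\cdot,\cdot\rangle$. Since $\langle L[r]^\top u,L[r]^{-1}u\rangle=1$,
$$
\|y(r)\|^2=4+\operatorname{av}\|H_-(r)^\top u\|^2\in[4,4+\sigma^2]. \tag{4}
$$
Let $\varphi(r)\in[0,\pi]$ be the angle between $y(r)$ and the constant family $u$. The matrix $H_+(0)$ is diagonal with entries at least $2$, so $\varphi(0)\le\arctan(\sigma/2)\le\sigma/2$.

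By (4), the angular speed of $y$ is at most $\|y'\|/2$. Integrating (3), and using its second bound on $[1-1/K,1]$ for the endpoint, we get
$$
\varphi(r)\le\theta_r+\frac\sigma2,\quad\text{where }\theta_r=\frac\sigma\pi\log\frac{1+r}{1-r},\qquad\text{and}\qquad\varphi(1)\le\frac\sigma\pi\log(2K)+\sigma. \tag{5}
$$
Since $2L[r]=H_+(r)+H_-(r)$, equation (4) also yields
$$
u^\top(\operatorname{av}L[r])u\ge\cos\varphi(r)-\frac{\sigma^2}8-\frac\sigma2,\qquad\|\operatorname{av}L\|\le1+\frac{\sigma^2}8+\frac\sigma2. \tag{6}
$$

*Step 3: the diagonal.* Let $d=L_{jj}$. The bound on $H_-(0)$ gives $\operatorname{av}(d-1/d)^2\le\sigma^2$. The geometric mean of $d$ is at least $1/\operatorname{av}(1/d)\ge2-\operatorname{av}(1/d)$. Thus
$$
G_{jj}/R_{jj}\le\operatorname{av}(d+1/d-2)\le\sigma^2/4 .
$$
This proves the bound on $G$ and shows that $\|R^{-1}G\|\le\sigma/4$. As $T=\operatorname{av}L-R^{-1}G$, (6) gives $\|T\|\le1+\sigma$.

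The cosine is decreasing and 1-Lipschitz on $[0,\pi]$. So (5), (6) and Lemma H.1 give
$$
u^\top Tu\ge\cos\theta-3\sigma\quad(\theta\le\pi/2),\qquad u^\top T[r]u\ge\cos\theta_r-2\sigma\quad(\theta_r\le\pi/2).
$$
The first inequality proves (i).

For (ii), choose $r$ with $\theta_r=\pi/2-\pi\sigma$. Then $\cos\theta_r=\sin\pi\sigma\ge3\sigma$, so $\|T[r]^{-1}\|\le1/\sigma$. Moreover $(1-r)/(1+r)=e^{\pi^2-\pi^2/(2\sigma)}\le e^{-2\pi^2}$, which gives $\log(1/r)\le Ce^{-\pi^2/(2\sigma)}$. Undoing the diagonal similarity gives $\|T^{-1}\|\le r^{-K}/\sigma$. ∎

## B Proof of Lemma 3.2

The function $\psi$ has real Taylor coefficients, vanishes at $0$, and satisfies $|\operatorname{Re}\psi|\le\epsilon/2$ on the unit disc. Lemma H.2 gives $\|L_\pm\|\le e^{\epsilon/2}$. Since $L_+^{-1}=L_-$, this proves (a).

The function $f=\cosh\psi$ satisfies $|f|\le\cosh(\epsilon/2)$ and
$$
f(\mathrm ir)=\cos\Big(\frac\epsilon\pi\log\frac{1+r}{1-r}\Big).
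$$
In particular $f(\mathrm ie^{-h})=0$, and Lemma H.2 proves (b).

For (c), suppose first that $\epsilon k\le1$. Then $\epsilon\log k\le\epsilon\log(1/\epsilon)$, and the bound $s_{\min}(T_{k,\epsilon})\le1$ suffices. Otherwise choose $r$ with $(1+r)/(1-r)=\epsilon k$. Then $r^k\le e^{-2/\epsilon}$, and Lemma H.2 at $z=\mathrm ir$ gives the claim. ∎

## C Proof of Theorem 3.3

Take $k=K$ and $\epsilon=2\operatorname{arsinh}(\sigma/2)$. Let the signal and the two inputs have factors $\binom I0$ and $\binom{L_\pm}0$. By Lemma 3.2(a), the squared dispersion is at most $e^\epsilon+e^{-\epsilon}-2=\sigma^2$. The diagonals agree, so $G=0$ and $T=T_{K,\epsilon}$.

We have $\epsilon\le\sigma$, $\epsilon=\sigma(1+O(\sigma^2))$ and $1/\epsilon=1/\sigma+O(\sigma)$. Parts (c) and (b) of Lemma 3.2 now give (i) and (ii). ∎

## D Proof of Lemma 3.4

Apply Lemma H.1 with the level of each coordinate equal to the index of its group. With $f=\cosh\psi$, we have $(T_{k,\epsilon}\oplus I)[r]=f(rZ)\oplus I$. Put $r_1=e^{-(1+\delta)h}$ and $r_2=e^{-(1-\delta)h}$.

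Since $\epsilon\le1/2$, we have $h<10^{-3}$, and so
$$
\operatorname{artanh}e^{-h}-\operatorname{artanh}r_1=\int_h^{(1+\delta)h}\frac{ds}{2\sinh s}\ge\frac\delta4 .
$$
Using $|\arctan z|\le\operatorname{artanh}|z|$, we obtain $|\psi(z)|\le\pi/2-\epsilon\delta/(2\pi)$ for $|z|\le r_1$. On that disc, $|f|\ge\cos(\operatorname{Im}\psi)\ge\epsilon\delta/10$. Lemma H.2 applied to $1/f(r_1\,\cdot)$ gives $s_{\min}(f(r_1Z))\ge\epsilon\delta/10$.

The function $f(r_2\,\cdot)$ vanishes at $\mathrm ie^{-\delta h}$, so the same lemma gives $s_{\min}(f(r_2Z))\le3e^{-\delta hk}$.

Scaling by $r\le1$ does not increase the norm of the triangular matrix $X-T_{k,\epsilon}\oplus I$. The hypothesis therefore implies
$$
s_{\min}(X[r_1])\ge0.09\,\epsilon\delta,\qquad s_{\min}(X[r_2])\le0.03\,\epsilon\delta .
$$
The convex function $s\mapsto\log\|X^{-1}[e^s]\|$ thus rises by more than $1$ between $\log r_1$ and $\log r_2$, and is positive at $\log r_2$. To the right of that point its slope is at least $1/(2\delta h)$. Its value at $0$ is consequently at least $(1-\delta)/(2\delta)\ge1/(4\delta)$. ∎

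## E Proof of Theorem 4.1

Constants may depend on $C_0$. Let $\mathcal E^m=\hat\Sigma^m-\Sigma$. By Lemma H.4, with probability at least $1-1/p$ we have $\|\mathcal E\|_{\rm row}\lesssim\sqrt{b/n}$, and $\max_m\|\mathcal E^m\|$ is below any prescribed constant if $C$ is large enough.

Integrate over the circle whose diameter is $[\lambda_K(\Sigma)-\Delta_K/2,\ \lambda_1(\Sigma)+\Delta_K/2]$. The resolvent identity gives
$$
A^m-A=\frac1{2\pi\mathrm i}\oint z^2(z-\Sigma)^{-1}\mathcal E^m(z-\hat\Sigma^m)^{-1}dz .
$$
Hence $\|A^m-A\|\lesssim\|\mathcal E^m\|$ and $\|(A^m-A)_m\|_{\rm row}\lesssim\sqrt{b/n}$. It follows that $A^m\in S^*(p,K)$, that each $\Gamma^m$ has spectrum in $[1/2,2]$, and that the dispersion is $O(\sqrt{b/n})$. For $C$ large, Theorem 3.1 gives $s_{\min}(\tilde N)\ge s_{\min}(\tilde R)\gtrsim1$ and $\|G\|\lesssim b/n$.

Let $P=I-VV^\top$. Since $PA=0$,
$$
PN^m=P(A^m-A)\tbinom{I}{0}(R^m)^{-\top}.
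$$
Together with (1), this gives $\|P\tilde N\|\lesssim\sqrt{b/n}$. The theorem follows from
$$
\|\tilde V\tilde V^\top-VV^\top\|=\|P\tilde V\|\le\|P\tilde N\|/s_{\min}(\tilde N). \tag{7}
$$
∎

## F Proof of Theorem 4.2

Here $A=\Sigma$ and $N$ has orthonormal columns. Thus $x=Ny$, where $y\in\mathbb R^K$ has identity covariance and $\|y\|^2\le b$. Let $\hat S^m$ be the local sample covariance of $y$. Lemma H.4 in dimension $K$ gives, with probability at least $1-1/K$,
$$
\max_m\|\hat S^m-I\|=o(1),\qquad\|\hat S-I\|_{\rm row}^2\le(1+o(1))\,b/n .
$$
On this event $A^m=N(\hat S^m)^2N^\top$, $\Gamma^m=(\hat S^m)^2$ and $N^m=NL^m$. Also,
$$
\Gamma+\Gamma^{-1}-2I=(\hat S-\hat S^{-1})^2\preceq(4+o(1))(\hat S-I)^2 .
$$
So Theorem 3.1 applies with $\sigma=(2+o(1))\sqrt{b/n}$ and $\theta\le2/(\pi\sqrt\tau)+o(1)$. The inequality $2/(\pi\sqrt\tau)<\pi/2$ is equivalent to $\tau>\tau_*$.

By (1), $\tilde N=NT+NR^{-1}G-\binom G0$, so $\|\tilde N-NT\|\lesssim\sigma^2$. This gives $s_{\min}(\tilde N)\ge\cos\frac2{\pi\sqrt\tau}-o(1)$ and $\|(I-VV^\top)\tilde N\|\lesssim b/n$. Now use $\lambda_K(\tilde A)=s_{\min}(\tilde N)^2$ and (7). ∎

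## G Proof of Theorem 4.3

We design the data so that one block of the local Cholesky factor is nearly deterministic and equals $T_{k,\epsilon}$ up to a well-conditioned factor. The remaining off-diagonal entries average to zero.

Fix $\nu\in(0,1/2)$ with $1+\nu<\beta$. Constants may depend on $\beta,a,\tau,\nu$. Put
$$
b'=\frac b{1+\nu},\quad\gamma=\frac{b'}n,\quad\rho=\sqrt{1-\frac{(1-\gamma)^3}{1+\gamma}},\quad\epsilon=\operatorname{artanh}\rho,\quad k=\lfloor K^{1-\nu}\rfloor,\quad d=\frac K{2k}.
$$
Then $d\asymp K^\nu$. The number $\epsilon$ increases with $\gamma$ and equals $2\sqrt\gamma\,(1+O(\gamma))$. In both parts of the theorem, $\gamma\le1/100$ and $1/\log K\lesssim\epsilon\le1/4$ for large $K$.

*Step 1: an orthogonal matrix.* Let $\Gamma_\pm=L_\pm L_\pm^\top$ be the $k\times k$ matrices of Lemma 3.2. Define
$$
J=\operatorname{chol}\frac{\Gamma_++\Gamma_-}2,\qquad Y=\frac1\rho\,J^{-1}\frac{\Gamma_+-\Gamma_-}2J^{-\top}.
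$$
Then $\|J^{\pm1}\|\le e^{\epsilon/2}$. Since $\Gamma_\pm\preceq e^{2\epsilon}\Gamma_\mp$ and $e^{2\epsilon}=(1+\rho)/(1-\rho)$, the symmetric matrix $Y$ has norm at most one. Hence
$$
U=\begin{pmatrix}Y&(I-Y^2)^{1/2}\\(I-Y^2)^{1/2}&-Y\end{pmatrix}
$$
is orthogonal. Direct multiplication shows that
$$
\begin{pmatrix}I&\rho Y\\\rho Y&I\end{pmatrix}=FF^\top,\qquad F=\begin{pmatrix}J^{-1}\cosh\psi(Z)&J^{-1}\sinh\psi(Z)\\J^{-1}\sinh\psi(Z)&J^{-1}\cosh\psi(Z)\end{pmatrix}. \tag{8}
$$
Interleave the two sets of coordinates, so that they become the heads and tails of $k$ groups of size two. As $\sinh\psi(Z)$ is strictly lower triangular, $F$ becomes lower triangular with positive diagonal. It is therefore the Cholesky factor in this order, and its head block is $J^{-1}T_{k,\epsilon}$.

*Step 2: the distribution.* Split the $K$ coordinates into $2k$ consecutive groups of sizes $d_i$, with $|d_i-d|\le1$. Define $\Psi_i\in\mathbb R^{K\times d_i}$ as follows. Its first column is the $i$th column of $U$, placed on the $2k$ heads. Its other columns are the standard basis vectors of the tails of group $i$. Then $(\Psi_1,\dots,\Psi_{2k})$ is orthogonal.

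Let $g_i$ be a standard Gaussian vector in $\mathbb R^{d_i}$ conditioned on $\|g_i\|^2\le(1+\nu)d$. Its covariance is $v_iI$, with $v_i=1+O(e^{-cd})$. Draw label $i$ with probability $d/(b'v_i)$ and set
$$
y=\sqrt{b'/d}\;\Psi_ig_i .
$$
These probabilities sum to $(1+o(1))K/b'<1$. With the remaining probability set $y=0$. The vector $y$ is centered, has identity covariance, and satisfies $\|y\|^2\le b$. With $V$ as in (2), the law of $x=Vy$ belongs to $\mathcal P_K$.

Removing the conditioning on the Gaussian vectors changes the law of the whole sample by at most $CMne^{-cd}=o(1)$ in total variation. We may therefore take them to be unconditioned from now on.

*Step 3: one machine.* The local sample covariance of $y$ is
$$
\hat S=\sum_i\Psi_iW_i\Psi_i^\top,\qquad W_i=\frac\gamma dX_i^\top X_i .
$$
Here $X_i$ is an $n_i\times d_i$ standard Gaussian matrix, and $n_i$ is binomial with mean $d/(\gamma v_i)$. Define
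$$
\alpha_i=(W_i^2)_{11},\qquad\omega_i=1/(W_i^{-2})_{11}.
$$
Condition on $n_i>d_i$, and write $X_i=(z,X')$ with $z$ the first column. Let $\hat\beta$ and $\mathrm{RSS}$ be the coefficient vector and residual sum of squares in the regression of $z$ on $X'$. Computing the first columns of $W_i$ and $W_i^{-1}$ gives
$$
\alpha_i=\frac{\gamma^2}{d^2}\big(\|z\|^4+\|X'^\top z\|^2\big),\qquad\omega_i=\frac{\gamma^2}{d^2}\,\frac{\mathrm{RSS}^2}{1+\|\hat\beta\|^2}.
$$
By standard Gaussian regression theory,
$$
\|z\|^2\sim\chi^2_{n_i},\quad\frac{\|X'^\top z\|^2}{\|z\|^2}\sim\chi^2_{d_i-1},\quad\mathrm{RSS}\sim\chi^2_{n_i-d_i+1},\quad\|\hat\beta\|^2\sim\frac{\chi^2_{d_i-1}}{\chi^2_{n_i-d_i+2}}.
$$
The count $n_i$ and these chi-squared variables are within relative error $d^{-1/4}$ of their means, except with probability $Ce^{-c\sqrt d}$. The singular values of $X_i$ lie within $\sqrt{d_i}+t$ of $\sqrt{n_i}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). We take $t=d^{1/4}$.

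Let $\mathcal G_m$ be the event that, on machine $m$ and for all $i$,
$$
\|W_i-I\|\le3\sqrt\gamma,\qquad|\alpha_i-(1+\gamma)|+|\omega_i-(1-\gamma)^3|\le Cd^{-1/4}. \tag{9}
$$
By a union bound, all the $\mathcal G_m$ hold with probability $1-o(1)$. Then each $\hat S$ is invertible and $\|\hat S-I\|\le3\sqrt{b/n}$. This proves the assertions about individual machines. The local reduced Cholesky factor is $VL$, where $L=\operatorname{chol}(\hat S^2)$ has singular values in $[0.7,1.3]$.

*Step 4: the head block of $L$.* The column of $L$ at the $j$th head is determined by the Schur complement of $\hat S^2=\sum_i\Psi_iW_i^2\Psi_i^\top$ after eliminating groups $1,\dots,j-1$. The order of elimination is immaterial, so eliminate the tails of those groups first. On the heads this leaves
$$
U\operatorname{diag}(\omega_1,\dots,\omega_{j-1},\alpha_j,\dots,\alpha_{2k})\,U^\top .
$$
The head block of $L$ therefore depends on the data only through the numbers $\alpha_i,\omega_i$. It is unchanged if we use groups of size two and replace $W_i^2$ by
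$$
\alpha_i\begin{pmatrix}1&\rho_i\\\rho_i&1\end{pmatrix},\qquad\rho_i=\sqrt{1-\omega_i/\alpha_i}.
$$
By (9), the resulting $4k\times4k$ matrix is within $Cd^{-1/8}$ of the interleaved form of
$$
(1+\gamma)\begin{pmatrix}I&\rho U\\\rho U^\top&I\end{pmatrix}.
$$
The restriction of this last matrix to the first $k$ groups is $1+\gamma$ times the matrix in (8). Cholesky factorization commutes with taking leading blocks. By Lemma H.3, the block of $L$ on the first $k$ heads is thus within $Cd^{-1/8}\log K$ of $\sqrt{1+\gamma}\,J^{-1}T_{k,\epsilon}$.

*Step 5: averaging.* Let $\Pi$ be a diagonal sign matrix equal to $1$ on the heads. Conjugation by $\Pi$ preserves the law of $\hat S$ and the event (9), and it sends $L$ to $\Pi L\Pi$. The average of $\Pi L\Pi$ over all such $\Pi$ retains exactly the head block and the diagonal of $L$. Let $O^m$ be the remaining part of $L^m$.

The matrices $O^m\mathbf 1_{\mathcal G_m}$ are then independent, centered, and of norm at most $3$. By inequality (12) below, $\|\operatorname{av}O\|\le C\sqrt{\log K/M}$ with probability $1-o(1)$.

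Let $G'$ be the gap matrix of (1) for the family $(L^m)$, and put $\tilde L=\operatorname{av}L-G'$. Up to zero rows,
$$
\tilde N=\begin{pmatrix}\cos\phi\,\tilde L\\ \sin\phi\,(\tilde L+G')\end{pmatrix}. \tag{10}
$$
Let $\tilde L_\circ$ be the leading block of $\tilde L$ on the first $k$ groups. Its inverse is a block of $\tilde L^{-1}$, so $s_{\min}(\tilde L)\le s_{\min}(\tilde L_\circ)$. Step 4 applies to every machine, so it also controls the geometric means on the head diagonal. Therefore, with probability $1-o(1)$,
$$
\big\|\tilde L_\circ-(\sqrt{1+\gamma}\,J^{-1}T_{k,\epsilon})\oplus D\big\|\le Cd^{-1/8}\log K+C\sqrt{\log K/M}\le K^{-c}, \tag{11}
$$
where $D$ is diagonal with entries in $[0.7,1.3]$.

*Step 6: proof of (ii).* In this case $\gamma,\epsilon\to0$ and
$$
\frac{\epsilon\log k}\pi\to\theta_\nu:=\frac{2(1-\nu)}{\pi\sqrt{(1+\nu)\tau}}<\frac\pi2 .
$$
Equations (10) and (11) and Lemma 3.2(c) give $s_{\min}(\tilde N)\le\cos\theta_\nu+o(1)$. Taking $\nu$ small proves (ii).

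*Step 7: the collapse in (i).* Choose $\nu$ so small that $\sqrt{(1+\nu)\tau/\tau_*}<1-\nu$. Since $\gamma\ge1/((1+\nu)\tau\log^2K)$,
$$
\frac{\pi^2}{2\epsilon}\le(1+o(1))\sqrt{(1+\nu)\tau/\tau_*}\,\log K .
$$
Hence $hk\ge2ke^{-\pi^2/(2\epsilon)}\ge K^c$.

Multiply $\tilde L_\circ$ on the left by $(J/\sqrt{1+\gamma})\oplus D^{-1}$, and call the product $X$. The multiplier is lower triangular, and both it and its inverse have norm at most $2$. By (11), there is $\zeta>0$ such that, for large $K$,
$$
\|X-T_{k,\epsilon}\oplus I\|\le K^{-2\zeta},\qquad hk\ge K^{2\zeta}.
$$
Because $\epsilon\gtrsim1/\log K$, Lemma 3.4 applies with $\delta=K^{-\zeta}$. So there is a unit vector $w$ with $\|\tilde Lw\|\le2e^{-K^\zeta/4}$.

*Step 8: the subspace in (i).* It remains to bound $G'$ from below. Replacing $L^1_{jj}$ and $L^2_{jj}$ by their geometric mean leaves the overall geometric mean unchanged. The AM–GM inequality then gives
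$$
G'_{jj}\ge\frac1M\Big(\sqrt{L^1_{jj}}-\sqrt{L^2_{jj}}\Big)^2 .
$$
Concatenate the Gaussian vectors of machine 1 into one vector, of dimension $q\le nK\le K^3$. Condition on its direction, on the labels, and on machine 2. Whenever the factors exist, $L^1_{jj}$ is a fixed positive multiple of a $\chi^2_q$ variable, because $L$ is homogeneous of degree one in $\hat S$.

The density of $\log\chi^2_q$ is at most $\sqrt q$. So the probability that the factors exist and $|\log(L^1_{jj}/L^2_{jj})|\le K^{-3}$ for some $j$ is at most $2K^{-1/2}$. Together with (9), this gives $\min_jG'_{jj}\ge cK^{-6-a}$ with probability $1-o(1)$.

Write $\tilde Nw=\binom{w_1}{w_2}$ as in (10). Then $\|w_1\|\le2e^{-K^\zeta/4}$ and $\|w_2\|\ge cK^{-7-a}$. The unit vector $v=\tilde Nw/\|\tilde Nw\|$ lies in $\operatorname{span}(\tilde V)$, and for large $K$,
$$
\|V^\top v\|\le\|w_1\|/\|w_2\|+\sin\phi\le2/K .
$$
∎

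## H Auxiliary Lemmas

The following facts are standard.

**Lemma H.1.** *Fix integer levels $\ell_1\le\ell_2\le\cdots$. For lower triangular $X$, let $X[z]$ be the lower triangular matrix with entries $z^{\ell_i-\ell_j}X_{ij}$. Then $\|X[r]\|\le\|X\|$ for $0\le r\le1$. If $X$ is invertible, then $X^{-1}[z]=X[z]^{-1}$, and $s\mapsto\log\|X[e^s]\|$ is convex.*

*Proof.* The matrix $X[z]$ is a polynomial in $z$. For $z\ne0$ it equals $D_zXD_z^{-1}$, where $D_z=\operatorname{diag}(z^{\ell_i})$. This gives the inverse formula and shows that $\|X[z]\|$ depends only on $|z|$. Now apply the maximum principle and Hadamard's three-circles theorem. ∎

**Lemma H.2.** *Let $g$ be bounded and analytic on the unit disc, and let $|z|<1$. Then*
$$
\|g(Z)\|\le\|g\|_\infty,\qquad s_{\min}(g(Z))\le|g(z)|+2\|g\|_\infty|z|^k .
$$

*Proof.* The matrix $g(Z)$ is the leading $k\times k$ block of multiplication by $g$ on the Hardy space $H^2$, which has norm $\|g\|_\infty$. This proves the first bound, and also the second when $|z|^k\ge1/2$.

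The transpose of the infinite matrix has eigenvector $(z^j)_{j\ge0}$ with eigenvalue $g(z)$. Split this vector into its first $k$ entries $w'$ and the rest $w''$. Then $\|g(Z)^\top w'-g(z)w'\|\le\|g\|_\infty\|w''\|$. For $|z|^k<1/2$ we have $\|w''\|/\|w'\|=|z|^k(1-|z|^{2k})^{-1/2}\le2|z|^k$. ∎

**Lemma H.3** (cf. Drmač et al., 1994; Edelman and Mascarenhas, 1995). *If $P,Q$ are symmetric $q\times q$ matrices with spectra in $[1/2,2]$, then $\|\operatorname{chol}P-\operatorname{chol}Q\|\le C\log(2q)\|P-Q\|$.*

*Proof.* Along the segment from $P$ to $Q$, the factor satisfies $\dot L=L\,\mathcal T(L^{-1}(Q-P)L^{-\top})$. Here $\mathcal T$ keeps the strictly lower part and half of the diagonal. Splitting the strictly lower part dyadically shows that $\mathcal T$ has norm at most $C\log(2q)$. ∎

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $q\times q$ matrices with $\|X_i\|\le B$. If $\|\sum_i\mathbb EX_iX_i^\top\|$ and $\|\sum_i\mathbb EX_i^\top X_i\|$ are at most $v$, then
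$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2q\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big). \tag{12}
$$

**Lemma H.4.** *Consider the setting of Section 4.1 in dimension $q\ge2$. Put $\mathcal E^m=\hat\Sigma^m-\Sigma$, $s^2=b\|\Sigma\|/n$ and $\ell=\log(qM)$. If $n\|\Sigma\|\ge b\ell$ and $M\ge\ell^2$, then with probability at least $1-1/q$,*
$$
\max_m\|\mathcal E^m\|\le Cs\sqrt\ell,\qquad\|\mathcal E\|_{\rm row}^2\le s^2\big(1+C\ell/\sqrt M\big).
$$

*Proof.* We have $\mathbb E(\mathcal E^m)^2\preceq n^{-1}\mathbb E\|x\|^2xx^\top\preceq s^2I$. Inequality (12) with $B=b/n$ and $v=s^2$, followed by a union bound, gives the first claim with $t=Cs\sqrt\ell$.

For the second, let $Y^m=(\mathcal E^m)^2\mathbf 1\{\|\mathcal E^m\|\le t\}$. Then $0\preceq Y^m\preceq t^2I$, $\mathbb EY^m\preceq s^2I$ and $\mathbb E(Y^m)^2\preceq t^2s^2I$. Applying (12) to $Y^m-\mathbb EY^m$ gives
$$
\|\operatorname{av}Y\|\le s^2+Cts\sqrt{\ell/M}+Ct^2\ell/M\le s^2\big(1+C\ell/\sqrt M\big).
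$$
On the event of the first claim, $Y^m=(\mathcal E^m)^2$ for all $m$. For large enough constants, each of the two events fails with probability at most $1/(2q)$. ∎
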